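# The optimal cost of over-relaxation on semi-structured tetrahedral meshes is $N(\log N)^{1/3+o(1)}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Dirichlet problem for the Laplace operator is discretized by linear finite elements on regular refinements of a fixed tetrahedral mesh, with $N$ unknowns. We ask how many point relaxations are needed to halve the energy norm of every error. No coarse grid is used, but the ordering, the number of visits to each point and all relaxation parameters may be prescribed freely in advance. For parameters in $[0,2]$, the minimum lies between constant multiples of $N(\log N/\log\log N)^{1/3}$ and $N(\log N)^{1/3}$. The lower bound extends to line and plane relaxation and to all shape-regular quasi-uniform meshes, so none of these methods attains multigrid complexity. If the parameters are bounded instead by a fixed number in $[1,2)$, the optimal order is $N^{5/3}$. For a fixed bound above $2$ it is $N$. Only relaxations are counted, and the constants depend on the input mesh.

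## 1. Introduction and terminology

A multigrid method reduces the error of a discrete elliptic problem by a fixed factor with $O(N)$ operations [1]. It divides this task between a smoother and a coarse-grid correction. The share that the smoother can take over depends on how well it is tuned.

Gmeiner, Gradl, Gaspar and Rüde [2] studied such tuning on semi-structured meshes, which arise from an unstructured input mesh by Bey's regular refinement [3]. They compared point, line and plane smoothers, and adapted relaxation parameters and numbers of smoothing steps locally. In one experiment this lowered the convergence factor from $0.64$ to $0.15$ at comparable work. Their optimized parameters reached the value $2.00$. The aim of the present paper is to find the limit of this kind of optimization, and in particular to decide whether it can replace the coarse grids.

Let $\Omega\subset\mathbb R^3$ be a bounded Lipschitz polyhedron. Let $V\subset H_0^1(\Omega)$ be the linear finite element space, with nodes $x_i$, nodal basis $\varphi_1,\dots,\varphi_N$ and interpolation operator $I_h$. We write

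$$\langle u,v\rangle=\int\nabla u\cdot\nabla v,\qquad \|u\|^2=\langle u,u\rangle,\qquad a_{ij}=\langle\varphi_i,\varphi_j\rangle,\qquad p_i=\varphi_i/\|\varphi_i\|.$$

Relaxing node $i$ with parameter $\omega$ transforms the error by

$$R_i(\omega)e=e-\omega\langle e,p_i\rangle p_i .$$

The interval $0\le\omega\le2$ is exactly the range in which this never increases the energy norm. A *schedule* is a finite sequence of relaxations. It may depend on the matrix, but not on the right-hand side or the initial guess. Let $\mathcal C(\bar\omega)$ be the least length of a schedule with parameters in $[0,\bar\omega]$ whose error operator has norm at most $1/2$.

**Theorem 1.** *Consider the regular refinements of a fixed conforming tetrahedral mesh of $\Omega$. For large $N$, with constants depending only on the input mesh and on $\bar\omega$:*

*(a) $\mathcal C(\bar\omega)\asymp N^{5/3}$ if $1\le\bar\omega<2$;*

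*(b) $N\left(\dfrac{\log N}{\log\log N}\right)^{1/3}\lesssim\mathcal C(2)\lesssim N(\log N)^{1/3}$;*

*(c) $\mathcal C(\bar\omega)\asymp N$ if $\bar\omega>2$.*

*The upper bound in (b) can be attained with all parameters in $[1,2)$.*

Part (b) is the main result. Its lower bound is a special case of the following statement.

**Theorem 2.** *Consider shape-regular quasi-uniform tetrahedral meshes of $\Omega$. Let $S_1,\dots,S_T$ be prescribed sets of nodes, each contained in a plane. Suppose that step $t$ of a method changes only the unknowns in $S_t$, by any linear or nonlinear rule, and that for every initial error*

$$\|e_t\|\le\Lambda\|e_0\|\quad(1\le t\le T),\qquad \|e_T\|\le\tfrac12\|e_0\|.$$

*Then, for large $N$,*

$$\sum_t|S_t|\ge c\,N\left(\frac{\log N}{\log\log N}\right)^{1/3},$$

*where $c>0$ depends only on $\Omega$, $\Lambda$ and the mesh regularity constants.*

This covers every prescribed mixture of lexicographic, four-color, line and plane relaxations with parameters in $[0,2]$. A coarse-grid correction is not covered, because it changes a whole volume of unknowns in one step.

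The classical benchmark is Young's SOR method [4], whose asymptotic rate corresponds to a cost of order $N^{4/3}$ in three dimensions. Parameters that vary from sweep to sweep [5] or from point to point [6] lead to the same order. Optimal scheduled Jacobi relaxation is a Chebyshev iteration [7], and the effect of reordering is studied in [8]. In lattice field theory, energy-conserving and dissipative sweeps are combined in hybrid over-relaxation, see e.g. [9]. Bathas and Neuberger [10] showed that a certain class of generalizations cannot improve on the SOR exponent. We know of no published superlinear lower bound in three dimensions that holds for all schedules.

Several known ideas enter the proofs. The lower bound combines the mean-square density increment from Szemerédi's regularity lemma [11] with De Giorgi's estimate for intermediate level sets [12]. The upper bound uses a multilevel decomposition of BPX type [13, 14], shifted dyadic grids (the one-third trick), and elimination without fill-in [15]. From quantum computation [16] it borrows the Solovay–Kitaev theorem and the device of building a projection by conjugation with a circuit that prepares its range.

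The exponent $1/3$ has the same origin in both bounds. If a correction is entered in $K$ passes, each dyadic scale forces about $K^{-2}$ additional visits per node. The sum $K+K^{-2}\log N$ is smallest for $K\asymp(\log N)^{1/3}$.

The paper is organized as follows. Section 2 proves Theorem 2. Section 3 describes what relaxation with $\omega=2$ can do on a semi-structured mesh. Section 4 constructs the schedule for Theorem 1(b), and Section 5 proves parts (a) and (c).

Throughout, lengths are scaled so that the largest element diameter is $1$. Then $n=\operatorname{diam}\Omega$ satisfies $N\asymp n^3$. Functions are extended by zero outside $\Omega$, and $\|\cdot\|_q$ is the norm of $L^q(\mathbb R^3)$.

## 2. Analysis of arbitrary smoothers

### 2.1. General definitions

Fix a cube $Q_0\subset\Omega$ of side comparable to $n$. Let $Q\subset Q_0$ be a cube of side at least a large constant $C_1$. As initial error $v_0$ take the interpolant of a fixed smooth bump function fitted to $Q$, and let $v_t$ be the subsequent errors. In coordinates in which $Q$ is the unit cube, Sobolev's inequality gives

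$$\|\nabla v_t\|_2+\|v_t\|_6\lesssim1. \tag{1}$$

Repeating the method a fixed number of times preserves its hypotheses and makes $\|v_T\|_6$ as small as we wish. We may therefore assume that, for all these cubes,

$$\|v_T-v_0\|_{L^1(Q)}\gtrsim1. \tag{2}$$

Let $X_t$ be the union of the supports of the $\varphi_i$ with $x_i\in S_t$, and put $k=\sum_t1_{X_t}$. The mean of $k$ over $Q_0$ is $O(\sum_t|S_t|/N)$. For an interval $I\subset\{1,\dots,T\}$ define

$$\rho_Q(I)=\frac{|Q\cap\bigcup_{t\in I}X_t|}{|Q|},\qquad \Phi(Q)=\max_{\mathcal P}\sum_{I\in\mathcal P}\rho_Q(I)^2,$$

where $\mathcal P$ ranges over the partitions of $\{1,\dots,T\}$ into intervals. Roughly, $\Phi(Q)$ counts the complete passes over $Q$.

Clearly $\Phi(Q)$ is at most the mean of $k$ over $Q$. If $Q$ is divided into equal subcubes $B$, Jensen's inequality gives

$$\Delta(Q):=\operatorname{mean}_B\Phi(B)-\Phi(Q)\ge0.$$

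### 2.2. Two-scale analysis

**Lemma 3.** *For every $K\ge2$ there is a negative power of two $\sigma\asymp1/K$ with the following property. Suppose that $Q$ has side at least $C_1/\sigma$ and that the mean of $k$ over $Q$ is at most $2K$. Then, for subcubes $B$ of relative side $\sigma^4$,*

$$\Delta(Q)\gtrsim K^{-2}.$$

*Proof.* Scale $Q$ to the unit cube and take an optimal partition $\mathcal P$. Merge consecutive intervals greedily into groups $J$ with $\sum_{I\subset J}\rho_Q(I)^2\le1$. There are at most $2\Phi(Q)+1\le5K$ groups.

Let $O_J$ be the union of those $B$ for which $J$ can be split into two intervals, both with $\rho_B\ge0.9$. These are the places that are essentially visited twice during $J$.

*Step 1: double visits increase $\Phi$.* Put

$$s_J(B)=\sum_{I\subset J}\rho_B(I)^2,\qquad d_J(B)=\sum_{I\subset J}(\rho_B(I)-\rho_Q(I))^2 .$$

Then $s_J\le(1+\sqrt{d_J})^2\le\frac32+3d_J$, and the mean of $s_J-d_J$ equals $\sum_{I\subset J}\rho_Q(I)^2$. For $B\subset O_J$ we may replace the intervals in $J$ by two intervals that contribute at least $1.62$. Since $d+(0.12-3d)_+\ge0.04$ for $d\geq0$, we obtain

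$$\Delta(Q)\ge\sum_J\operatorname{mean}_B\big[d_J+(1.62-s_J)_+1_{O_J}\big]\ge0.04\sum_J|O_J|. \tag{3}$$

*Step 2: without double visits the error hardly changes.* Fix $J=(t_0,t_1]$, and put $g_t=v_t-v_{t_0}$ and $f=g_{t_1}$. We claim that

$$\|f\|_{L^1(Q)}\lesssim\sigma+\sigma^{-1/2}|O_J|^{1/2}. \tag{4}$$

Divide $Q$ into cubes $D$ of side $\sigma$, and let $A$ be the modulus of the mean of $f$ over $D$. We show that

$$A\sigma^3\lesssim\sigma\int_D|\nabla f|+\sigma|O_J\cap D|^{1/2}+\sigma^4. \tag{5}$$

Summation over $D$, with the Poincaré and Cauchy–Schwarz inequalities and (1), then gives (4).

We may assume that the mean is positive and that $A>\sigma$. If $f<0.9A$ on more than a quarter of $D$, then (5) follows from Poincaré's inequality. Otherwise consider

$$F_t=\alpha(g_t/A)\,\beta(f/A).$$

Here $\alpha$ rises linearly from $0$ to $1$ on $[1/3,2/3]$, $\beta$ does so on $[0.8,0.9]$, and both are constant on either side of these intervals.

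The mean of $F_t$ over $D$ is $0$ at $t_0$ and at least $3/4$ at $t_1$. One step changes it by at most $|X_t\cap D|/|D|\le1/4$. Indeed, in mesh units $X_t$ lies in a slab of width $2$, whereas $D$ has side at least $C_1$. Choose $t$ for which the mean lies in $[1/4,1/2]$, and set

$$E=\{y\in D:\ A/3<g_t(y)<2A/3,\ f(y)>0.8A\}.$$

If $|E|\le|D|/4$, then $F_t\in\{0,1\}$ on at least half of $D$. Poincaré's inequality in $L^1$ yields

$$\sigma^3\lesssim\sigma\int_D|\nabla F_t|\lesssim\frac\sigma A\Big(\int_E|\nabla g_t|+\int_D|\nabla f|\Big).$$

By (1), this gives

$$A\sigma^3\lesssim\sigma|E|^{1/2}+\sigma\int_D|\nabla f|. \tag{6}$$

If $|E|>|D|/4$, then (6) holds as well, because the $L^6$ bound in (1) implies $A\lesssim\sigma^{-1/2}$.

On $E$, both $g_t$ and $f-g_t$ exceed $\sigma/10$. On a cube $B\not\subset O_J$, one of these two functions vanishes on at least a tenth of $B$. Poincaré's inequality on each such $B$, together with (1), gives

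$$\int_{Q\setminus O_J}\min(|g_t|,|f-g_t|)^2\lesssim\sigma^8.$$

Hence $|E\setminus O_J|\lesssim\sigma^6$, and (6) implies (5).

*Step 3.* Sum (4) over the groups and use (2) and (3):

$$1\lesssim K\sigma+\sigma^{-1/2}\big(K\Delta(Q)\big)^{1/2}.$$

If $K\sigma$ is a sufficiently small constant, it follows that $\Delta(Q)\gtrsim\sigma/K$. ∎

### 2.3. Multiscale analysis

*Proof of Theorem 2.* Let $K$ be the larger of $2$ and the mean of $k$ over $Q_0$. We may assume that $K\le\log n$. Subdivide $Q_0$ repeatedly in the ratio $\sigma^4$. The size condition of Lemma 3 holds for at least $c\log n/\log\log n$ generations.

In each generation, the mean of $k$ is at most $2K$ on at least half of the cubes, and $\Delta\ge0$ on the others. The mean of $\Phi$ therefore grows by at least $cK^{-2}$ per generation. It never exceeds $K$, so $K^3\gtrsim\log n/\log\log n$. ∎

## 3. Relaxation with parameter two

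From now on the mesh is semi-structured. In our units its elements are translates of finitely many tetrahedra, so the $a_{ij}$ take finitely many values, independently of the refinement level. We write $R_i=R_i(2)$. This is an orthogonal reflection.

### 3.1. Lossless sweeps

Inside an input tetrahedron the nodes form a lattice, and the matrix has a constant 15-point stencil [2]. In lattice coordinates its entries are $a_0$ and $a_k=a_{-k}$, where $k$ ranges over

$$\mathcal K=\pm\big(\{0,1\}^3\setminus\{0\}\big).$$

The entries sum to zero. An affine function with gradient $g\ne0$ has positive energy $-\frac12\sum_ka_k(k\cdot g)^2$ per node. The directions with $a_k\ne0$ therefore span $\mathbb R^3$.

For $\xi\in\mathbb Z^3$ with $\xi\cdot k\neq0$ on $\mathcal K$, put $b_\xi=\sum_{\xi\cdot k<0}a_kk$.

**Lemma 4.** *Let $\ell$ be affine with $\nabla\ell\cdot b_\xi=0$, and let $x$ be a node interior to the input tetrahedron. Suppose that, at $x$ and its neighbors $y$, the function $v$ equals an affine function plus $\ell(y)1_{\{\xi\cdot y<\xi\cdot x\}}$. Then*

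$$R_xv=v+\ell(x)\varphi_x .$$

*Moreover, there are two choices $\xi_1,\xi_2$ for which $b_{\xi_1}$ and $b_{\xi_2}$ are linearly independent.*

*Proof.* The stencil annihilates affine functions. Hence

$$\langle v,\varphi_x\rangle=\sum_{\xi\cdot k<0}a_k\ell(x+k)=-\tfrac12a_0\ell(x),$$

which proves the first claim. When $\xi$ crosses the plane $k^\perp$ at a generic point, $b_\xi$ changes by $\pm2a_kk$. The vectors $b_\xi$ therefore span $\mathbb R^3$. ∎

Thus a sweep through the wavefronts $\xi\cdot y=\text{const}$ adds $\ell$ exactly, once the values along the boundary of the swept region are supplied. By the second claim, every affine function splits linearly as $\ell_1+\ell_2$ with $\nabla\ell_r\cdot b_{\xi_r}=0$. Two sweeps therefore add any affine function.

### 3.2. Local gates

A *gate at $y$* is an invertible linear map of $V$ that preserves $\operatorname{span}\{\varphi_i:|x_i-y|\le10\}$ and fixes its orthogonal complement pointwise. We use two known theorems.

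- **Eaton–Perlman** [17]. An infinite irreducible subgroup of $O(q)$ that is generated by reflections is dense in $O(q)$.
- **Solovay–Kitaev**, in the form for semisimple groups [18]. Suppose that a finite set, closed under inversion, generates a dense subgroup of $SO(q)$, $q\ge3$. Then, for $0<\varepsilon<1$, every element is within $\varepsilon$ of a word of length at most $C\log^\gamma(2/\varepsilon)$. Here $C$ and $\gamma$ depend only on the set.

**Lemma 5.** *There are constants $r_0$ and $\gamma$ such that, if $\operatorname{dist}(y,\mathbb R^3\setminus\Omega)\ge r_0$, every orthogonal gate at $y$ is within $\varepsilon$ of a product of $O(\log^\gamma(2/\varepsilon))$ reflections $R_i$ with $|x_i-y|\le r_0$.*

*Proof.* Some mesh edges may have $a_{ij}=0$, so we first prove connectivity. Write $B_r=B(y,r)$, let $r_1$ be large, and put $r_0=11r_1$. Join two nodes of $B_{10r_1}$ when $a_{ij}\ne0$. Let $X$ be a component of this graph, and let $u=\sum_{i\in X}\varphi_i$. Let $\mu(r)$ be the smaller of the numbers of nodes of $B_r$ inside and outside $X$.

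For $r_1\le r\le3r_1$, multiply the nodal values of $u$ by a cutoff with slope $O(1/r)$ that equals $1$ on $B_{r+2}$ and vanishes outside $B_{3r-1}$. The result $v$ satisfies

$$\|v\|^2=-\sum_{i<j}a_{ij}(v_i-v_j)^2\lesssim r^{-2}\,\#(X\cap B_{3r}),$$

because no coupling leaves $X$. The same argument applies to $1-u$. On each element $|\nabla u|$ is zero or at least $1$, so the Sobolev–Poincaré inequality gives

$$\mu(r)^{2/3}\lesssim\int_{B_{r+1}}|\nabla u|\le\int_{B_{r+1}}|\nabla u|^2\lesssim r^{-2}\mu(3r).$$

From $\mu(9r_1)\lesssim r_1^3$ we obtain $\mu(3r_1)\lesssim r_1^{3/2}$, and then $\mu(r_1)\lesssim r_1^{-3/4}$. For large $r_1$ this forces $\mu(r_1)=0$. Hence one component $S$ contains all nodes of $B_{r_1}$.

A subspace that is invariant under $R_i$ either contains $p_i$ or is orthogonal to it. By connectivity, the reflections $R_i$, $i\in S$, act irreducibly on $V_S=\operatorname{span}\{p_i:i\in S\}$.

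Next we show that they generate an infinite group. For large $r_1$, the set $S$ contains five consecutive nodes interior to an input tetrahedron, along a direction with $a_k\ne0$. We have $|a_k|/a_0<1/2$. To see this, put suitable signs $\pm1$ on $j$ consecutive nodes of the infinite lattice and zero elsewhere. The energy is $ja_0-2(j-1)|a_k|$. It is at least $cj$, since each of these nodes has a neighbor with value zero. Now let $j\to\infty$.

The five reflections generate an irreducible group of rank five. The finite groups of this kind are $A_5$, $B_5$ and $D_5$ [19], in which nonzero cosines between roots have modulus at least $1/2$. Our group is therefore infinite, and so it is dense in $O(V_S)$.

Apply the Solovay–Kitaev theorem to the products $R_iR_j$, adding one reflection for gates of determinant $-1$. The constants are uniform because only finitely many matrices $(a_{ij})_{i,j\in S}$ occur. ∎

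We also need to act on distant vectors. Call a unit vector *local at $y$* if it is a combination of $\varphi_i$ with $|x_i-y|\le1$.

**Lemma 6.** *Let $f,f'$ be orthogonal vectors, local at $y,y'$, where the segment $[y,y']$ has distance at least $r_0$ from $\mathbb R^3\setminus\Omega$. Let $M$ be an invertible map acting only on their span. Then $M$ is conjugate to a gate at $y$ by a product of $O(|y-y'|)$ orthogonal gates at points of the segment.*

*Proof.* If $|y-y'|\le9$, then $M$ is a gate. Otherwise follow the segment from $y'$, in steps of length at most $1$, up to distance $6$ from $y$. Choose a node $z$ within distance $1$ of each stop. Reflections that exchange successive unit vectors carry $f'$ through these $p_z$. They are gates, and they fix $f$. ∎

## 4. Construction of the schedule

### 4.1. General definitions

Let $\mathsf B$ be the tensor-product cubic B-spline supported in $[-2,2]^3$. For a power of two $w$ and $y\in w\mathbb Z^3$ put

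$$\psi_{w,y}=w^{-1/2}\,\mathsf B((\cdot-y)/w).$$

Call this function *admissible* if $y+[-100w,100w]^3\subset\Omega$. Sums over $\psi$ run over admissible functions. An admissible function of scale $2w$ is a combination of admissible functions of scale $w$.

**Lemma 7.** *For every sufficiently large power of two $w_0$ and all $e\in V$,*

$$\|e\|^2\lesssim w_0^2\sum_i\langle e,p_i\rangle^2+\sum_{w\ge w_0}\sum_y\langle e,\psi_{w,y}\rangle^2,$$

*with a constant independent of $w_0$.*

*Proof.* Let $\bar A_we=\sum_{y\in w\mathbb Z^3}e_y\mathsf B((\cdot-y)/w)$, where $e_y$ is the mean of $e$ over the cube of side $w$ centered at $y$. This local operator is bounded in $L^2$ and reproduces affine functions. Splitting $e$ at frequency $1/w$ gives

$$\sum_ww^{-2}\|e-\bar A_we\|_2^2\lesssim\int|\hat e(\theta)|^2\sum_w\min(w^{-2},w^2|\theta|^4)\,d\theta\lesssim\|e\|^2.$$

Let $A_we$ retain only the admissible terms. The omitted part is bounded by the $L^2$ norm of $e$ in a boundary strip of width $O(w)$. By Hardy's inequality, the same estimate therefore holds for $A_w$.

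For large $w$ we have $A_w=0$. Thus $g=A_{w_0}e=\sum_{w\ge w_0}(A_w-A_{2w})e$ has an expansion $\sum c_{w,y}\psi_{w,y}$. The $L^2$ stability of B-splines gives $|c|\lesssim\|e\|$. Also $\|e-g\|_2\lesssim w_0\|e\|$ and $\|D^2g\|_2\lesssim\|e\|/w_0$. Now write

$$\|e\|^2=\langle e,e-I_hg\rangle+\langle e,I_hg-g\rangle+\langle e,g\rangle.$$

The middle term is $O(\|e\|^2/w_0)$ and can be absorbed. Expand the first term in the $\varphi_i$ and the last in the $\psi_{w,y}$, and apply the Cauchy–Schwarz inequality. ∎

For a large power of two $W\le n$, put $L=\log_2W$. Choose powers of two $K$ and $m$, and define $\eta$ and $w_*$, by

$$L\le K^3<8L,\qquad \eta=K^{-3},\qquad m\asymp L^{2\gamma+10},\qquad w_*=w_*(W)=(m/\eta)^3. \tag{7}$$

**Proposition 8.** *There is a bounded number of orthogonal projections $\Pi_j$ such that each $I-\Pi_j$ is a product of $O(NL^{1/3})$ relaxations with parameters $1$ and $2$, and*

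$$\sum_{w_*\le w\le W}\sum_y\langle e,\psi_{w,y}\rangle^2\lesssim\sum_j\|\Pi_je\|^2+\sum_i\langle e,p_i\rangle^2+\frac{\|e\|^2}{L}\qquad(e\in V).$$

We first deduce the main upper bound from this proposition.

*Proof of Theorem 1(b).* The lower bound follows from Theorem 2.

For any orthogonal projections $\Pi_1,\dots,\Pi_r$ and $E=(I-\Pi_r)\cdots(I-\Pi_1)$, we have

$$\sum_j\|\Pi_je\|^2\le r^2\big(\|e\|^2-\|Ee\|^2\big). \tag{8}$$

Indeed, if $d_j$ is the vector removed in step $j$, then $\|\Pi_je\|\le\sum_{i\le j}\|d_i\|$ and $\sum\|d_j\|^2=\|e\|^2-\|Ee\|^2$.

Let $\mathsf S$ be a symmetric Gauss–Seidel sweep with a bounded number of colors. Then $0\le\mathsf S\le I$, and (8) gives $\sum_i\langle e,p_i\rangle^2\lesssim\langle(I-\mathsf S)e,e\rangle$. Since $j(1-s)s^{2j}\le1-s^{2j}$ on $[0,1]$, the vector $e'=\mathsf S^{w_0^2}e$ satisfies

$$w_0^2\sum_i\langle e',p_i\rangle^2\lesssim\|e\|^2-\|e'\|^2. \tag{9}$$

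Let $W_1$ be the largest power of two not exceeding $n$. Put $W_2=w_*(W_1)$ and $w_0=w_*(W_2)$, so that $w_0\le(\log\log n)^C$. Apply to $e'$ all operators $I-\Pi_j$ of Proposition 8, for both $W_1$ and $W_2$, and call the result $e''$.

Combine Lemma 7 for $e'$ with Proposition 8, (8) and (9). For large $n$ the terms $\|e'\|^2/L$ are absorbed, and

$$\|e''\|^2\le\|e'\|^2\lesssim\|e\|^2-\|e''\|^2.$$

This is a contraction by a fixed factor. Its cost is $O(Nw_0^2+N(\log n)^{1/3})=O(N(\log N)^{1/3})$.

A bounded number of repetitions gives the factor $1/4$, with $T$ relaxations in all. Replacing every parameter $2$ by $2-1/(4T)$ changes the error operator by at most $1/4$. ∎

The rest of this section proves Proposition 8. Put $s=m(1+4+\dots+4^q)$, where $4^qm\ge64W$. For every power of two $\sigma\in[2m,64W]$,

$$\operatorname{dist}(\sigma\mathbb Z,\ s+\sigma\mathbb Z)\ge\sigma/4. \tag{10}$$

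Consider the eight dyadic grids with origins $s\alpha$, $\alpha\in\{0,1\}^3$. By (10), for each $\psi_{w,y}$ with $w_*\le w\le W$, one of these grids has a cube of side $64w$ that contains $y+[-8w,8w]^3$. Choose such a cube and call it the *cell* of $\psi_{w,y}$. It lies in $\Omega$.

Sort the functions into boundedly many classes, according to the grid chosen and to $y/w$ modulo $64$. Within a class, different functions have different cells, and two cells are either nested or have disjoint interiors. We construct one projection for each class.

Fix a class, index its functions by their cells $Q$, and write

$$u=\Psi c=\sum_Qc_Q\psi_Q=\sum_wu_w.$$

The coefficients of scale $w$ form the vector $c_w$.

### 4.2. The order of updates

We first build up $u$ node by node, keeping its energy bounded throughout. Relaxations enter in Section 4.3.

*Passes.* For $\sigma=w/K$, choose a smooth $\sigma$-periodic function $\zeta^0$ with values in $[0,1]$ and $r$-th derivative $O(\sigma^{-r})$. It vanishes within distance $\sigma/10$ of $\sigma\mathbb Z$ and equals $1$ within distance $\sigma/10$ of $s+\sigma\mathbb Z$. This is possible by (10). With $\zeta^1=1-\zeta^0$, define

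$$g_w^\alpha(x)=u_w(x)\prod_{a=1}^3\zeta^{\alpha_a}(x_a),\qquad u^\alpha=\sum_wg_w^\alpha.$$

Then $\sum_\alpha u^\alpha=u$. We run $K$ times through the eight values of $\alpha$. Each of these $8K$ *passes* adds $u^\alpha/K$.

*Leaves.* Fix a pass with index $\alpha$, and let $\lambda$ range over the powers of two in $[m/\eta,W]$. On axis $a$, take the trapezoidal partition of unity whose transition intervals have half-width $\eta\lambda$ and centers $s\alpha_a+\lambda(2\mathbb Z+1)$. Tensor products give a partition of unity of *level* $\lambda$. Order its members that meet $\Omega$ in any way.

Choosing one member at each level from $W$ down to $\lambda$, with nonzero product, defines a *vertex* of level $\lambda$ of a tree. The support of the product is a union of cubes of side $\eta\lambda$. The *leaves* $\nu$ are the vertices of level $m/\eta$, and their products $\pi_\nu$ sum to $1$ on $\Omega$. We order the leaves lexicographically, starting from level $W$.

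**Lemma 9.** *The number of leaves with $\pi_\nu(x)\ne0$ is $O(1)$ on average over any cube of side at least $W$. It is at most $8W^{1/2}$ almost everywhere.*

*Proof.* Write $\eta=2^{-b}$ and consider one coordinate. The count doubles for each level $2^i$ at which this coordinate lies in a transition interval.

Let $d_i$ be the sum modulo $2$ of the binary digits $i$ and $i-1$ of the shifted coordinate. Over a period, the $d_i$ are independent uniform bits. The transition event at level $2^i$ is

$$d_i=1,\qquad d_{i-1}=\dots=d_{i-b+1}=0.$$

It has probability $\eta$. Two such events fewer than $b$ levels apart are disjoint, and events that are pairwise at least $b$ levels apart are independent. In three dimensions, the mean over a period is therefore at most $(1+\eta)^{3L}\le e^3$. The maximum is at most $8^{1+L/b}$, and $b\ge6$ for large $W$. ∎

*Single nodes.* Divide the cubes of the lattice $m\mathbb Z^3$ into Kuhn simplices. Let $I_m$ be piecewise linear interpolation on this auxiliary mesh, and let $\mathcal I=I_hI_m$. Assign each node to one simplex containing it. A simplex is *good* if it lies in one input tetrahedron, and *bad* otherwise.

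For each leaf in turn we add $K^{-1}\mathcal I(\pi_\nu u^\alpha)$, treating the simplices in the support of $\pi_\nu$ one at a time. The increment is affine on each simplex.

- On a bad simplex, we add it node by node in any order.
- On a good simplex, we split it linearly as $\ell_1+\ell_2$, as in Section 3.1, with $\ell_2$ vanishing at the barycenter. We add the two parts node by node, in two sweeps through the corresponding wavefronts.

Let $U_tc\in V$ be the function after $t$ single-node steps. It is linear in $c$, and we have $U_0=0$ and $U_{\rm end}=\mathcal I\Psi$.

**Lemma 10.** *For all $t$, $\|U_tc\|\lesssim|c|$. Moreover, $\|(\mathcal I\Psi-\Psi)c\|\lesssim(m/w_*)|c|$.*

*Proof.* Different maximal cells contribute functions with disjoint supports, so it suffices to treat one of them.

Let $f^\sharp(x)$ be the essential supremum of $|f|$ on $B(x,4m)$. Then $|\nabla\mathcal If|\lesssim(\nabla f)^\sharp$ and $|\nabla(\mathcal If-f)|\lesssim m(D^2f)^\sharp$. With $\sigma=w/K\ge m$ and $r=0,1,2$,

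$$\|(D^ru_w)^\sharp\|_2\lesssim w^{1-r}|c_w|,\qquad\|(D^rg^\alpha_w)^\sharp\|_2\lesssim K\sigma^{1-r}|c_w|,\qquad\|g_w^\alpha\|_\infty\lesssim w^{-1/2}|c_w|. \tag{11}$$

The second assertion follows by summation over $w$. For $w\le w'$, integration by parts gives

$$|\langle g_w^\alpha,g^\alpha_{w'}\rangle|\lesssim K^2\frac w{w'}|c_w||c_{w'}|,$$

and the $u_w$ satisfy the same bound without $K^2$. Since $(\nabla f)^\sharp\le|\nabla f|+4m(D^2f)^\sharp$, we conclude that

$$\|(\nabla u)^\sharp\|_2\lesssim|c|,\qquad\|(\nabla u^\alpha)^\sharp\|_2\lesssim K|c|. \tag{12}$$

While the leaf $\nu$ is being treated,

$$U_tc=\frac1K\,\mathcal I\Big(ju+\sum_{\alpha'<\alpha}u^{\alpha'}+\chi u^\alpha\Big)+z,\qquad\chi=\sum_{\nu'<\nu}\pi_{\nu'},\quad 0\le j<K.$$

The unfinished part $z$ lives on $O((m/\eta)^3)$ nodes and has values $O(w_*^{-1/2}|c|)$. By (7), $\|z\|\lesssim|c|$. In view of (12) and $0\le\chi\le1$, it remains to show that

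$$\|(u^\alpha\nabla\chi)^\sharp\|_2\lesssim K|c|. \tag{13}$$

Let $\phi_\lambda$ be the factor of $\pi_\nu$ at level $\lambda$, and let $\phi_\lambda^-$ be the sum of its predecessors at that level. Then $\chi=\chi_W$, where

$$\chi_\lambda=\phi_\lambda^-+\phi_\lambda\chi_{\lambda/2}\in[0,1],$$

and the recursion starts from zero. Let $\Gamma_\lambda$ be the part of the transition slabs of level $\lambda$ that lies in $\operatorname{supp}\phi_{2\lambda}$, or in the maximal cell if $\lambda=W$. Differentiating the recursion gives, on the maximal cell,

$$|\nabla\chi|\lesssim\sum_\lambda\frac{1_{\Gamma_\lambda}}{\eta\lambda}\lesssim\max_\lambda\frac{1_{\Gamma_\lambda}}{\eta\lambda}.$$

The $4m$-neighborhood of $\Gamma_\lambda$ has volume $O(\eta\lambda^3)$, since $\eta\lambda\ge m$. From (11) we obtain

$$\frac{\|(g^\alpha_w1_{\Gamma_\lambda})^\sharp\|_2}{\eta\lambda}\lesssim K\,b_{\lambda w}|c_w|,\qquad
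b_{\lambda w}=\begin{cases}(\lambda/\sigma)^{1/2},&\lambda<\sigma,\\0,&\sigma\le\lambda\le\sigma/(10\eta),\\ \sigma/(\eta\lambda),&\lambda>\sigma/(10\eta).\end{cases}$$

The first case uses the $L^\infty$ bound and $(\eta K)^{-1/2}=K$. In the second case, the central planes of the slabs belong to the shifted grid of spacing $\sigma$, so $g_w^\alpha$ vanishes on the slabs. The third case uses the $L^2$ bound.

The matrix $(b_{\lambda w})$ has bounded row and column sums. Hence

$$\|(u^\alpha\nabla\chi)^\sharp\|_2^2\lesssim K^2\sum_\lambda\Big(\sum_wb_{\lambda w}|c_w|\Big)^2\lesssim K^2|c|^2,$$

which is (13). ∎

### 4.3. Realization by relaxations

Reflections conserve energy, whereas the energy of $U_tc$ varies. We store the difference in a few individual nodes.

Let $\Sigma$ be the union of the faces of the auxiliary simplices and of all bad simplices. A node is *regular* if its distance from $\Sigma$ exceeds $3$, and *irregular* otherwise. Among the nodes within distance $1$ of $\Sigma$, choose a maximal set $Z$ with mutual distances greater than $2$. The $p_z$, $z\in Z$, are orthonormal. Let $P$ be the orthogonal projection onto their span.

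Let $G_t$ be the Gram matrix of the columns of $(I-P)U_t$. By Lemma 10, there is a constant $\theta>0$ with $\theta^2G_t\le I/2$ for all $t$. Order the cells by increasing size and take the Cholesky factorization

$$I-\theta^2G_t=H_t^{\mathsf T}H_t,$$

with $H_t$ upper triangular.

Each cell $Q$ owns a *register*, which is a site $z_t(Q)\in Z$ inside $Q$. Different cells use different sites. Initially the register lies within distance $2m$ of the center of $\psi_Q$. The map

$$J_tc=\theta(I-P)U_tc+\sum_Q(H_tc)_Q\,p_{z_t(Q)} \tag{14}$$

is an isometry into $V$, and $J_0c=\sum_Qc_Qp_{z_0(Q)}$.

Call a cell *active* at a node $x$ if it contains $B(x,w_*)$. At most $L$ cells are active at any node. The column of $(I-P)U_t$ with index $Q$ is supported within distance $3m$ of $\operatorname{supp}\psi_Q$. Two facts follow. The entry $(G_t)_{QQ'}$ vanishes unless $Q$ and $Q'$ are nested. A step at $x$ can change row $Q$ of $G_t$ only if $Q$ is active at $x$.

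The cells containing a given cell form a chain, so the elimination creates no fill-in. Consequently, row $Q$ of $H_t$ depends only on the rows $Q'\subseteq Q$ of $G_t$. A cell that contains an active cell is itself active. Hence *a step at $x$ changes only the rows of $H_t$ that are active at $x$*. Steps with no active cell change nothing and are omitted.

*Regular nodes.* At a regular node $x$, Lemma 4 gives $U_t=R_xU_{t-1}$, because all previously completed increments are affine on the current simplex. The reflection $R_x$ fixes every $p_z$, $z\in Z$, and commutes with $P$. Thus $G_t=G_{t-1}$ and $J_t=R_xJ_{t-1}$. This step costs one relaxation.

*Irregular nodes.* At an irregular node $x$, we first bring the active registers to within distance $CL$ of $x$. There is room for them: this ball contains more than $8L$ sites of $Z$, and it meets at most $8L$ cells. The same count justifies the initial placement. Moving a register from $z$ to a free site $z'$ exchanges $p_z$ and $p_{z'}$. By Lemma 6, this costs $O(|z-z'|)$ gates.

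After these moves, $J_tc-J_{t-1}c$ lies, for all $c$, in

$$Y=\operatorname{span}\big(\{(I-P)\varphi_x\}\cup\{p_{z_t(Q)}:Q\text{ active at }x\}\big).$$

Both maps are isometries, so the projections of $J_tc$ and $J_{t-1}c$ onto $Y$ have equal norms for all $c$. Therefore $J_t=M_tJ_{t-1}$ for an orthogonal map $M_t$ acting only on $Y$.

The space $Y$ has an orthonormal basis of at most $L+1$ local vectors within distance $CL$ of $x$. Write $M_t$ as a product of $O(L^2)$ plane rotations and at most one reflection in this basis. By Lemma 6, it is a product of $O(L^3)$ orthogonal gates.

*The projection.* Each maximal cell uses at most $W^C$ gates. By Lemma 5, we can replace each gate by $O(L^\gamma)$ reflections so that the total error in that cell is at most $1/W$.

All relaxed nodes stay at distance at least $w_*/2$ from the boundary of their maximal cell. The words for different maximal cells therefore act on mutually orthogonal subspaces. Their product $M$ is a product of reflections with $\|MJ_0-J_{\rm end}\|\le1/W$.

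Let $\Pi$ be the orthogonal projection onto the range of $MJ_0$. Then

$$I-\Pi=M\Big(\prod_QR_{z_0(Q)}(1)\Big)M^{-1}$$

is a schedule, since $M^{-1}$ is the reversed word. By (14), Lemma 10 and $\|H_t\|\le1$,

$$|\Psi^*e|\lesssim\|\Pi e\|+\|Pe\|+\Big(\frac m{w_*}+\frac1W\Big)\|e\|,$$

where $\Psi^*e=(\langle e,\psi_Q\rangle)_Q$. Since $\|Pe\|^2\le\sum_i\langle e,p_i\rangle^2$, summation over the classes gives the inequality of Proposition 8.

### 4.4. Computational cost

It remains to show that each of the $8K$ passes costs $O(N)$ relaxations. By Lemma 9, a pass treats $O(N/m^3)$ simplices, counted with multiplicity. The regular nodes therefore cost $O(N)$. We now count the gates.

*Good simplices.* A sweep meets $O(m^2)$ irregular nodes, lying in $O(m)$ wavefronts. The order inside a wavefront is free. Any $j$ points in a square of side $O(m)$ lie on a path of length $O(m\sqrt j)$, obtained by traversing $\lceil\sqrt j\rceil$ parallel strips. By the Cauchy–Schwarz inequality, the irregular nodes of a sweep can thus be visited along a path of length $O(m^{5/2})$.

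At most $L$ registers follow parts of this path. Bringing one of them from an earlier sweep in the same leaf costs $O(m/\eta)$ gates. Including the maps $M_t$, a sweep needs $O(L^3m^{5/2})$ gates. The total for the pass is $O(NL^3m^{-1/2})$.

*Moves between leaves.* Suppose that a register of scale $w$ is used in the leaf $\nu$ and next in a later leaf $\nu'$. Charge the move to the highest vertex that lies on the path to $\nu'$ but not on the path to $\nu$. Charge the first move of the pass to the vertex of level $W$ on the path to the leaf concerned.

Each register charges a vertex at most once, and only if its cell meets the support of that vertex. A move charged at level $\lambda$ has length $O(\min(\lambda,w))$. The total charge of a vertex is therefore at most a constant times

$$L\lambda+\sum_{w_*\le w<\lambda}(\lambda/w)^3w\lesssim L\lambda^3/m^2.$$

By Lemma 9, $O(N/(\eta\lambda)^3)$ vertices of level $\lambda$ meet $\Omega$. Summing over the levels gives $O(NL^5/m^2)$ gates.

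*Bad simplices.* These contain $O(n^2m)$ nodes. By Lemma 9, each node is treated $O(n^{1/2})$ times. Each treatment costs a fixed power of $L$, apart from the moves already counted. Their contribution is $O(N)$ relaxations.

The first two contributions amount to $O(NL^{5+\gamma}m^{-1/2})$ relaxations, which is $O(N)$ by (7). The whole word has length $O(KN)=O(NL^{1/3})$. This proves Proposition 8. ∎

## 5. Other bounds on the relaxation parameter

### 5.1. Bounds below two

*Proof of Theorem 1(a).* A relaxation that changes a nodal value by $d_t$ lowers the squared energy norm by at least $c(2-\bar\omega)d_t^2$. Take the test function of Section 2.1 for $Q_0$, whose energy is $O(n)$. By (2), $\sum_t|d_t|\gtrsim n^3$. Hence

$$n^6\lesssim T\sum_td_t^2\lesssim\frac{Tn}{2-\bar\omega},$$

so $T\gtrsim(2-\bar\omega)N^{5/3}$.

Conversely, Friedrichs' inequality gives $\|e\|^2\lesssim n^2\sum_i\langle e,p_i\rangle^2$. Thus $O(n^2)$ Gauss–Seidel sweeps halve the error. ∎

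### 5.2. Bounds above two

*Proof of Theorem 1(c).* Every node must be relaxed, since otherwise the error operator has the eigenvalue $1$. This gives the lower bound.

For the upper bound, write $\bar\omega=2+\delta$ and take a patch $S$ from Lemma 5. The relaxations in $S$ with $(1+\delta)^{-1}\le\omega-1\le1+\delta$ form a set that is closed under inversion. The group $\mathcal G$ they generate contains all $\exp(tp_ip_i^*)$, $i\in S$.

The span of the operators $gp_ip_i^*g^{-1}$, $g\in\mathcal G$, is a Lie algebra. By the density of the reflection group it contains all symmetric operators, so it equals $\mathfrak{gl}(V_S)$. Choose a basis $X_j$ among these conjugates. For small $t_j$, the products $\prod_j\exp(t_jX_j)$ are words of bounded length, and they cover a neighborhood of the identity. Since $\mathcal G$ also contains a reflection, every compact subset of $GL(V_S)$ consists of words of bounded length.

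With Lemma 6 we obtain the following. If $f,f'$ are orthogonal local vectors at distance $r$ and $\tau$ is bounded, the map $e\mapsto e+\tau\langle e,f\rangle f'$ is realized exactly by $O(1+r)$ relaxations. We use these maps to carry out one BPX step.

Let $Z$ now be a maximal set of nodes with mutual distances greater than $2$, and let $P$ be the associated projection. Fix a large constant $w_0$, and let $\Psi_h$ have the columns $I_h\psi_{w,y}$, $w\ge w_0$. Give $\psi_{w,y}$ the register in $Z$ nearest to $y+\frac w2(1,1,1)$. These registers are distinct. Starting from $e'=\mathsf S^{w_0^2}e$, proceed as follows.

1. Relax $Z$ with $\omega=1$. The error becomes $v=(I-P)e'$, and all registers hold zero.
2. Accumulate $\langle v,I_h\psi_{w_0,y}\rangle$ in the finest registers, using the vectors $(I-P)\varphi_i$.
3. Use the two-scale relation of the B-splines to restrict to all coarser registers. Then prolongate and add back to the finest ones.
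4. Subtract $\theta(I-P)\Psi_h\Psi_h^*v$, and clear the registers with $\omega=1$.

The cost is $O(N+\sum_w(n/w)^3w)=O(N)$. As in (12), $\Psi_h$ is bounded. For a small constant $\theta$, the squared norm of the result is therefore at most $\|v\|^2-\theta|\Psi_h^*v|^2$. Moreover,

$$\Big(\sum_{w\ge w_0}\sum_y\langle e',\psi_{w,y}\rangle^2\Big)^{1/2}\lesssim|\Psi_h^*v|+\|Pe'\|+\|e'\|/w_0 .$$

For large $w_0$, Lemma 7 and (9) give a contraction by a fixed factor. A bounded number of repetitions halves the error. ∎

## 6. Conclusions

With parameters in $[0,2]$, no prescribed sequence of point, line or plane relaxations attains the linear complexity of multigrid. On semi-structured meshes, the best point schedule misses it by the factor $(\log N)^{1/3+o(1)}$. The constant stencil inside each input tetrahedron, which made local Fourier analysis possible in [2], also provides the lossless sweeps behind the upper bound.

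The two bounds still differ by a factor $(\log\log N)^{1/3}$. The lower bound does not cover methods that choose the next node from the current residual. The constants in the construction are very large, and the cost of computing the schedule is not counted, so it is not proposed as a practical solver.

## References

[1] U. Trottenberg, C. W. Oosterlee, A. Schüller, *Multigrid*, Academic Press, 2001.

[2] B. Gmeiner, T. Gradl, F. Gaspar, U. Rüde, Optimization of the multigrid-convergence rate on semi-structured meshes by local Fourier analysis, Comput. Math. Appl. 65 (2013); arXiv:1410.7254.

[3] J. Bey, Tetrahedral grid refinement, Computing 55 (1995).

[4] D. Young, Iterative methods for solving partial difference equations of elliptic type, Trans. Amer. Math. Soc. 76 (1954).

[5] G. H. Golub, R. S. Varga, Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods, Numer. Math. 3 (1961).

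[6] C.-C. J. Kuo, B. C. Levy, B. R. Musicus, A local relaxation method for solving elliptic PDEs on mesh-connected arrays, SIAM J. Sci. Stat. Comput. 8 (1987).

[7] J. E. Adsuara, I. Cordero-Carrión, P. Cerdá-Durán, V. Mewes, M. A. Aloy, On the equivalence between the Scheduled Relaxation Jacobi method and Richardson's non-stationary method, arXiv:1607.03712.

[8] P. Oswald, W. Zhou, Random reordering in SOR-type methods, arXiv:1510.04727.

[9] U. Wolff, Scaling topological charge in the $CP^3$ spin model, arXiv:hep-lat/9205001.

[10] G. Bathas, H. Neuberger, A possible barrier at $z\approx1$ for local algorithms, Phys. Rev. D 45 (1992).

[11] E. Szemerédi, Regular partitions of graphs, in *Problèmes combinatoires et théorie des graphes*, CNRS, 1978.

[12] E. De Giorgi, Sulla differenziabilità e l'analiticità delle estremali degli integrali multipli regolari, Mem. Accad. Sci. Torino 3 (1957).

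[13] J. H. Bramble, J. E. Pasciak, J. Xu, Parallel multilevel preconditioners, Math. Comp. 55 (1990).

[14] P. Oswald, *Multilevel Finite Element Approximation*, Teubner, 1994.

[15] D. J. Rose, Triangulated graphs and the elimination process, J. Math. Anal. Appl. 32 (1970).

[16] M. A. Nielsen, I. L. Chuang, *Quantum Computation and Quantum Information*, Cambridge University Press, 2000.

[17] M. L. Eaton, M. D. Perlman, Generating $O(n)$ with reflections, Pacific J. Math. 73 (1977).

[18] G. Kuperberg, How hard is it to approximate the Jones polynomial?, Theory Comput. 11 (2015); see also Breaking the cubic barrier in the Solovay–Kitaev algorithm, arXiv:2306.13158.

[19] J. E. Humphreys, *Reflection Groups and Coxeter Groups*, Cambridge University Press, 1990.
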